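# Confidence bands for a bivariate distribution under covariate-dependent censoring: order in place of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be right censored by a variable that is conditionally independent of $Y$ given a real covariate $X$. We show that an order assumption can replace the smoothness conditions on which inference for the distribution of $(X,Y)$ has rested. Suppose that $X$, and $Y$ given $X$, have continuous distribution functions, and let the censoring law be arbitrary. If $Y$ is stochastically increasing in $X$, passing the mass of each censored observation to its nearest neighbor at risk gives an explicit confidence interval for $P(X>x,Y>y)$ that is valid at every sample size. Its bias is bounded by a weighted longest increasing subsequence of the censored data. If $Y$ is stochastically monotone on each of at most $J$ unknown intervals, we construct a simultaneous band on $y\le\tau$. Its coverage is at least nominal under all such laws once $n$ exceeds a number depending only on $J$ and the level. Suppose further that the conditional probability of being at risk after $\tau$ is bounded below, and that one finite measure bounds the conditional laws of the censored times. Then the interval has length $O_p(n^{-1/2})$, and the band is asymptotically the one given by the efficient Gaussian limit of Akritas (1994). This is so although the monotone model admits no uniformly consistent estimator.

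*Key words and phrases.* Stochastic order, nearest neighbors, redistribution of mass, longest increasing subsequence, uniform coverage, efficiency.

## 1. Introduction

Akritas (1994) estimated the distribution of a covariate $X$ and a censored response $Y$ by averaging the conditional product-limit estimators of Beran (1981). The censoring was allowed to depend on $X$. Assuming two derivatives in the covariate, he obtained a Gaussian limit at rate $n^{1/2}$ and proved it optimal among regular estimators. The estimator has become standard for evaluating prognostic markers [Heagerty, Lumley and Pepe (2000)].

An optimal limit law does not by itself give a reliable confidence statement. The estimator pools subjects with nearby covariates. If their lifetime laws and censoring laws both differ, the censoring is dependent within the pool, and a bias results. Smoothness makes this bias negligible eventually, but the sample size required depends on derivatives that the data cannot bound.

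Later methods share the difficulty. Doubly robust estimators need rate conditions on estimates of the two conditional laws [Robins and Rotnitzky (1992), Westling, Luedtke, Gilbert and Carone (2024), Ying (2023)]. The intervals of Armstrong and Kolesár (2021), for the related treatment effect problem, need a numerical smoothness bound. Robins and Ritov (1997) showed that some assumption is unavoidable. The finite-sample inequality of Bitouzé, Laurent and Massart (1999) concerns independent censoring without covariates.

We ask whether a purely qualitative assumption can give both guaranteed coverage and the efficient width. The assumption is that $Y$ is stochastically monotone in $X$, or piecewise so. It holds in the proportional hazards model, and in linear and polynomial regression with errors independent of the covariate. It does not restrict the censoring. The answer is affirmative and has three parts.

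First, a bandwidth-free nearest neighbor estimator satisfies a Hoeffding inequality, and its bias has an observable bound. This gives intervals that are valid for every $n$ (Theorem 3.1). The bound is a weighted longest increasing subsequence. As in Ulam's problem [Hammersley (1972)], it is of order at most $n^{1/2}$ under mild conditions on the censoring, which is just enough for a root-$n$ length (Theorem 3.2).

Second, efficiency needs a bias bound of smaller order. We derive one from a Volterra inequality that links neighboring strata. It yields the main result, Theorem 4.2: a band that is valid over the whole model, and that has the efficient width under the same mild conditions. Neither the lifetime law nor the censoring law needs to be continuous in $x$.

Third, the monotone model has no uniformly consistent estimator (Theorem 5.1). So the bias cannot be bounded in advance, and a valid procedure must determine from the data that it is small.

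Several ingredients are known. Redistribution of censored mass is due to Efron (1967). Malani (1995) and Hsu, Taylor, Murray and Commenges (2006) directed it to subjects with similar covariates, and Murray and Tsiatis (1996) averaged stratified product-limit estimators. Dykstra (1982) and Bladt, Henzi, van den Heuvel and Ziegel (2026) estimated stochastically ordered survival curves. For uncensored data, Dümbgen (2003) obtained guaranteed coverage from shape restrictions, and Romano and Wolf (2000) combined guaranteed coverage with efficiency for a bounded mean. To our knowledge, the two observable bias bounds and the resulting confidence procedures are new.

Section 2 lists the assumptions. Section 3 treats the interval, Section 4 the band and Section 5 the lower bounds. Section 6 records what remains open. The letter $K$ denotes constants that need not be the same at each occurrence.

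## 2. Assumptions and definitions

Let $(X_i,Y_i,C_i)$ be iid copies of $(X,Y,C)$, where $Y$ and $C$ are conditionally independent given $X$, and $C=\infty$ is allowed. We observe $D_i=(Z_i,\delta_i,X_i)$, with $Z_i=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. Put
$$S(x,y)=P(X>x,Y>y),\qquad S(y\mid x)=P(Y>y\mid X=x).$$
Fix a horizon $\tau$ and a level $\alpha\in(0,1)$. The norm $\|\cdot\|$ is the supremum over $(-\infty,\tau]$, and integrals in time run over this set unless indicated otherwise.

Coverage will require only the following assumptions.

**A1.** The distribution function of $X$ is continuous, and $S(\cdot\mid x)$ is continuous for every $x$.

**A2.** The covariate line is a union of at most $J$ intervals. On each of them $S(y\mid x)$ is either nondecreasing in $x$ for all $y$, or nonincreasing in $x$ for all $y$.

Let $\mathcal M_J$ be the set of laws satisfying A1 and A2. The intervals and directions are unknown. Let $\mathcal M_\uparrow$ be the subset for which $S(y\mid x)$ is nondecreasing in $x$ throughout.

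The next assumptions are used only for widths and limit laws.

**B1.** $P(Z>\tau\mid X=x)\ge p_0>0$ for all $x$.

**B2.** There is a finite measure $\mu$ on $(-\infty,\tau]$ such that $P(Z\in dt,\delta=0\mid X=x)\le\mu(dt)$ for all $x$. Its total mass is written $|\mu|$.

**B3.** The total variation of $x\mapsto S(y\mid x)$ is bounded uniformly in $y\le\tau$.

Assumption A2 implies B3. Assumption B2 allows bounded densities on a finite time range and atoms at common times, with arbitrary dependence on $x$. Given B1, the differentiability assumption A2 of Akritas (1994) implies both B2 and B3.

For any law of $(Z,\delta)$, put $F^\iota(t)=P(Z\le t,\delta=\iota)$ and $H=1-F^0-F^1$. Define
$$\Lambda(y)=\int_{t\le y}\frac{dF^1(t)}{H(t-)},\qquad S(y)=\prod_{t\le y}\{1-d\Lambda(t)\},$$
$$\xi(z,\delta,y)=-S(y)\left[\frac{\delta I(z\le y)}{H(z-)}-\int_{t\le y\wedge z}\frac{dF^1(t)}{H(t-)^2}\right].\tag{2.1}$$
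For an empirical law, $S$ is the product-limit estimator. For the conditional law given $X=x$, under B1, we obtain $S(y\mid x)$ and a function denoted by $\xi_x$. Let $\mathcal Z$ be the centered Gaussian process with the covariance of
$$\psi(D;x,y)=I(X>x)\{S(y\mid X)+\xi_X(Z,\delta,y)\}.\tag{2.2}$$
This is the limit process of Akritas (1994). His Theorem 4.1 shows that, in the unrestricted model, the limit law of any regular estimator is the law of $\mathcal Z$ convolved with another law. We use the word *efficient* in this sense.

**Remark 2.1.** Suppose two laws of $(Z,\delta)$ have $H(\tau)\ge p$. Integration by parts and the Duhamel equation show that their functions $S$ and $\xi$ differ by at most $Kp^{-K}$ times the supremum distance between their pairs $(F^0,F^1)$. This holds uniformly in $z$, $\delta$ and $y\le\tau$. Also $|\xi|\le2p^{-2}$.

## 3. A finite-sample interval

Fix $(x,y)$ and retain the subjects with $X_i>x$ from a sample of size $n$. Set aside the $k=\lceil n^{1/3}\rceil$ of them with the smallest covariates, and put
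$$\hat s=k^{-1}\#\{\text{subjects set aside with }Z_i>y\}-\{\log(3/\alpha)/(2k)\}^{1/2},\qquad \hat L=-\log\hat s.$$
Label the others $1,\dots,N$ in increasing order of covariate, and give each of them mass one.

Now let time run up to and including $y$. A subject who fails leaves with its mass.

* Under the *left rule*, a censored subject hands its whole mass to the nearest subject on its left who is still present, and then leaves. Tied censoring times are processed from right to left. Mass with no receiver is discarded. Let $T^-$ be the final mass of the subjects with $Z_i>y$.
* The *right rule* is the mirror image, except that mass with no receiver is added to the final total. Call this total $T^+$.

Under either rule, let $w_i$ be the mass of subject $i$ just before it leaves, or at the end if it never leaves. Put $V=\sum w_i^2$.

Represent a transfer from $i$ to $j$ by the point $(i\vee j,Z_i)$, with weight $w_i$. Let $W$ be the largest total weight of a sequence of these points that is nondecreasing in the first coordinate and strictly increasing in the second. Superscripts $-$ and $+$ indicate the rule. Put
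$$\rho(V)=\left[\frac{V+2n}{2}\,\log\left\{\frac3\alpha\Big(2+\frac Vn\Big)^{1/2}\right\}\right]^{1/2},$$
$$\mathcal I=\frac1n\Big[\,T^--\rho(V^-)-\hat LW^-,\ \ T^++\rho(V^+)+\hat LW^++k\,\Big].\tag{3.1}$$
Take $\mathcal I=[0,1]$ if at most $k$ subjects were retained or if $\hat s\le0$.

**Theorem 3.1.** *For every $n$ and every law in $\mathcal M_\uparrow$,*
$$P\{S(x,y)\in\mathcal I\}\ge1-\alpha.$$
*If also $S(y\mid\cdot)/S(t\mid\cdot)$ is nondecreasing for every $t\le y$ (the hazard rate order), the terms $\hat LW^\pm$ may be omitted.*

**Theorem 3.2.** *Let the law belong to $\mathcal M_\uparrow$ and satisfy* B1. *Let $y\le\tau$ and $P(X>x)>0$. Then $\mathcal I$ has length*
$$O_p\{n^{-1/2}+(W^-+W^+)/n\},$$
*uniformly over laws with given $p_0$ and $P(X>x)$. If* B2 *also holds, then $EW^\pm=O(n^{1/2})$ and the length is $O_p(n^{-1/2})$.*

Theorem 3.2 is proved in Appendix B. Theorem 3.1 follows from two lemmas. Write
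$$S_i=S(\cdot\mid X_i),\qquad \Lambda_i=-\log S_i,\qquad Q_i(t)=S_i(y)/S_i(t),\qquad \theta=\sum_{i\le N}S_i(y),$$
with $0/0=0$. Let $r(i)$ be the receiver of subject $i$, and define
$$B=\sum_{\delta_i=0,\ Z_i\le y}w_i\{Q_{r(i)}(Z_i)-Q_i(Z_i)\}.$$
When there is no receiver, $Q_{r(i)}$ is $0$ under the left rule and $1$ under the right rule.

**Lemma 3.1.** *Under either rule, for every real $\lambda$,*
$$E\big[\exp\{\lambda(T-\theta-B)-\lambda^2V/8\}\mid\text{all }X_i,C_i\big]\le1.$$

*Proof.* Condition on the $X_i$ and $C_i$. The processes
$$q_i(t)=I(Y_i>t\wedge C_i)\,Q_i(t\wedge C_i),\qquad t\le y,$$
are independent martingales with values in $[0,1]$.

Let $w_i(t)$ be the mass of subject $i$, frozen at $w_i$ once it leaves. It is adapted and nondecreasing, and it changes only at the finitely many nonrandom times $C_j$. Put
$$M(t)=\sum_i\int_{-\infty}^t w_i(s-)\,dq_i(s),$$
which is a finite sum of weighted increments.

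Consider the sum of $w_i(t)q_i(t)$ over the subjects present, plus any mass already added to the final total. It starts at $\theta$ and ends at $T$. It changes by the increments of $M$ and, at transfers, by the terms of $B$. Hence $M(y)=T-\theta-B$.

Let
$$\varphi(v,q)=\log(1-q+qe^v)-vq-v^2/8.$$
As in Hoeffding (1963), $\varphi$ is concave in $v$, and it vanishes with its derivative at $v=0$. So it is nonpositive and decreases as $v$ moves away from zero. By Jensen's inequality, $\varphi\ge-v^2/8$. Define
$$\mathcal E(t)=\exp\Big\{\lambda M(t)+\sum_i\varphi(\lambda w_i(t),q_i(t))\Big\}.$$
While the masses are fixed, $\mathcal E$ is a product of affine functions of the independent martingales $q_i$. Its conditional expectation is therefore preserved. An increase in a mass can only decrease $\mathcal E$. Thus $E\mathcal E(y)\le1$, and $\mathcal E(y)\ge\exp\{\lambda M(y)-\lambda^2V/8\}$. □

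Stochastic order does not imply that the $Q_i$ are ordered, so $B$ has no definite sign. The next lemma controls it through the level curves of the cumulative hazard.

**Lemma 3.2.** *Let the law belong to $\mathcal M_\uparrow$, and suppose $L=\Lambda_1(y)<\infty$. Under either rule, summing over the transfers that have a receiver,*
$$\sum w_i\,|\Lambda_{r(i)}(Z_i)-\Lambda_i(Z_i)|\le LW.\tag{3.2}$$
*Consequently $B^-\le LW^-$ and $B^+\ge-LW^+$.*

*Proof.* For $v\in[0,L]$, let $j_v(t)$ be the smallest index $l$ with $\Lambda_l(t)\le v$, or $N+1$ if there is none. This index is nondecreasing in $t$.

Say that a transfer between $i$ and $j$ at time $t$ *crosses* $v$ if
$$i\wedge j<j_v(t)\le i\vee j.$$
The left side of (3.2) is the integral over $v\in[0,L]$ of the total weight that crosses $v$.

No subject between $i$ and $j$ is present. So in a crossing, $i\vee j$ is the first subject present whose index is at least $j_v(t)$. Since subjects only leave, this index cannot decrease from one crossing to the next.

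By the convention for ties, transfers at a common time have disjoint intervals $(i\wedge j,i\vee j]$. At most one of them crosses $v$. The crossings of $v$ therefore form an admissible sequence, of weight at most $W$. This proves (3.2).

For $j<i$, the inequality $S_j(y)\le S_i(y)$ gives
$$Q_j(t)-Q_i(t)\le Q_j(t)\{1-S_j(t)/S_i(t)\}\le\Lambda_j(t)-\Lambda_i(t).$$
Terms with no receiver are nonpositive in $B^-$ and nonnegative in $B^+$. The last assertion follows. □

*Proof of Theorem 3.1.* Let $\theta'=\sum I(X_i>x)S(y\mid X_i)$, summed over all $n$ subjects. Then $0\le\theta'-\theta\le k$. Put
$$A=T-\theta-B+\theta'-nS(x,y).$$
Lemma 3.1 and Hoeffding's bound for $\theta'$ give
$$E\exp\{\lambda A-\lambda^2(V+n)/8\}\le1.$$
Following de la Peña, Klass and Lai (2004), integrate $\lambda$ against the $N(0,4/n)$ law. This yields
$$E\big[(2+V/n)^{-1/2}\exp\{2A^2/(V+2n)\}\big]\le1.\tag{3.3}$$
By Markov's inequality, $P\{|A|>\rho(V)\}\le\alpha/3$ under each rule.

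Every subject set aside has $P(Z_i>y\mid X_i)\le S_1(y)$. Hoeffding's inequality therefore gives $P\{\hat s>S_1(y)\}\le\alpha/3$.

Outside these three events, either $\mathcal I=[0,1]$ or $L\le\hat L$. In the latter case coverage follows from Lemma 3.2 and the identity
$$nS(x,y)=T-A-B+\theta'-\theta.$$
Under the hazard rate order, $B^-\le0\le B^+$ holds term by term. □

## 4. Efficient confidence bands

Let $m=\lceil n^{2/3}\rceil$ and $k'=\lceil n^{1/4}\rceil$. We use a main sample of size $n$ and an auxiliary sample of size $mk'$. Since $mk'=o(n)$, the split does not affect efficiency.

Cut the covariate line at every $k'$th auxiliary order statistic. This gives strata $I_b=(x_{b-1},x_b]$, $b=1,\dots,m$, with $x_0=-\infty$ and $x_m=\infty$. Put $q_b=P(X\in I_b)$.

A subscript $b$ on $F^\iota,H,\Lambda,S,\xi$ refers to the law of $(Z,\delta)$ given $X\in I_b$. A hat refers to its empirical version in the main sample, and a tilde to that in the auxiliary sample. Note that $S_b$ generally differs from
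$$\bar S_b(y)=P(Y>y\mid X\in I_b).$$
With $b(i)$ the stratum of $X_i$, the estimator is
$$\hat S(x,y)=n^{-1}\sum_{i=1}^nI(X_i>x)\,\hat S_{b(i)}(y).\tag{4.1}$$

**Theorem 4.1.** *Under* A1 *and* B1–B3, *uniformly in $x$ and $y\le\tau$,*
$$\hat S(x,y)=n^{-1}\sum_{i=1}^n\psi(D_i;x,y)+o_p(n^{-1/2}),$$
*and $n^{1/2}(\hat S-S)$ converges weakly to $\mathcal Z$ in the supremum norm.*

The proof is in Appendix B. We now construct the band in three steps.

*Step 1: auxiliary quantities.* Put $p=\frac12\min_b\tilde H_b(\tau)$. Define a nonincreasing function $g$ by the finite backward recursion
$$g(s)=1+4p^{-3}\max_b\int_{(s,\tau]}g\,d\tilde F^0_b,\qquad s\le\tau,\tag{4.2}$$
and let $\Gamma=\sup g$. Put
$$\tilde d_b=\|\tilde F^0_{b+1}-\tilde F^0_{b-1}\|\vee\|\tilde S_{b+1}-\tilde S_{b-1}\|,$$
$$u=\left\{48J\Gamma p^{-4}\Big(m^{-1}\sum_{b=2}^{m-1}\tilde d_b^{\,2}\Big)^{1/2}+\frac1{\log n}\right\}^{2/3}.$$

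*Step 2: the bias statistic.* From the main sample compute
$$\hat\Theta=\max_{2\le b_1\le b_2<m}\left|\sum_{b=b_1}^{b_2}\int(\hat S_{b+1}-\hat S_{b-1})\,g\,d\hat F^0_b\right|.\tag{4.3}$$
Let $\Theta$ be the same expression without hats.

*Step 3: the critical value.* Take independent standard normal multipliers $\eta_i$, and put
$$G^*(j,y)=n^{-1/2}\sum_i\eta_i\Big[I(X_i>x_j)\{\hat S_{b(i)}(y)+\hat\xi_{b(i)}(Z_i,\delta_i,y)\}-\hat S(x_j,y)\Big].$$
Let $\hat c(\beta)$ be the conditional $(1-\beta)$-quantile of $\sup_{j,\,y\le\tau}|G^*(j,y)|$.

The band is $\hat S\pm\Delta$, where
$$\Delta=\frac{\hat c(\alpha-2u)+2u}{n^{1/2}}+\frac{3J(\hat\Theta+3\Gamma)}{p^3m}.\tag{4.4}$$
Set $\Delta=1$ instead if $p<1/\log n$, if $\Gamma>\log n$, if $2u\ge\alpha$, or if some $\hat H_b(\tau)$ is zero or undefined.

**Theorem 4.2.** (i) *There is a number $n_0$, depending only on $\alpha$ and $J$, such that for all $n\ge n_0$,*
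$$\inf_{P\in\mathcal M_J}P\big\{|\hat S(x,y)-S(x,y)|\le\Delta\ \text{ for all }x\text{ and all }y\le\tau\big\}\ge1-\alpha.$$

(ii) *Under every law in $\mathcal M_J$ that satisfies* B1 *and* B2,
$$n^{1/2}\Delta\to c_\alpha\quad\text{in probability},$$
*where $c_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{x,\,y\le\tau}|\mathcal Z(x,y)|$.*

**Remark 4.1.** Taking $\Delta=1$ for $n<n_0$ gives a band that is valid at every sample size and has the efficient asymptotic width. We have not computed $n_0$, and the constants in (4.4) are conservative.

**Remark 4.2.** The model $\mathcal M_J$ contains every regression of $Y$ on a polynomial of degree at most $J$ with an error independent of $X$, subject to A1. The error law and the censoring law are otherwise arbitrary.

The proof rests on three lemmas. The first bounds the effect of pooling within one stratum.

**Lemma 4.1.** *Assume* A1 *and $H_b(\tau)\ge p$. Suppose that $p\le l(t)\le S(t\mid x)\le h(t)$ for $x\in I_b$ and $t\le\tau$. Then*
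$$l(t)-e_b(t)\le S_b(t)\le h(t)+e_b(t),\qquad e_b(t)=p^{-3}\int_{s<t}(h-l)(s)\,dF_b^0(s).$$

*Proof.* Put $\pi(t)=P(C>t\mid X\in I_b)$ and $\sigma(t)=H_b(t-)/\pi(t-)$. By conditional independence, $\sigma(t)$ is a weighted average of the values $S(t\mid x)$, $x\in I_b$. For the same reason $dF_b^0=-\sigma'\,d\pi$, where $\sigma'$ is another such average. Both $\sigma$ and $\sigma'$ lie between $l$ and $h$.

Since $F_b^1$ is continuous,
$$d\Big(\frac{S_b}{H_b}\Big)(t)=\frac{S_b(t)\,dF_b^0(t)}{H_b(t)H_b(t-)}.$$
Hence $\kappa=\pi S_b/H_b$ satisfies $\kappa(-\infty)=1$ and
$$d\kappa=\frac{S_b}{H_b}\Big(\frac1\sigma-\frac1{\sigma'}\Big)dF_b^0.$$
It follows that $|\kappa(t-)-1|\le e_b(t)$. Finally, $S_b(t)=\sigma(t)\kappa(t-)$ and $\sigma\le1$. □

The next lemma is the main step. It bounds the total bias by a quantity that involves only the stratum laws of $(Z,\delta)$.

**Lemma 4.2.** *Let the law belong to $\mathcal M_J$, and let $H_b(\tau)\ge p$ for all $b$. Suppose $1\le g\le\Gamma$ and*
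$$\int_{(s,\tau]}g\,dF_b^0\le p^3g(s)/4\qquad\text{for all }b\text{ and }s\le\tau.\tag{4.5}$$
*Then, for every $y\le\tau$,*
$$\sum_b|S_b(y)-\bar S_b(y)|\le Jp^{-3}(2\Theta+7\Gamma).$$

*Proof.* Consider the strata contained in one interval of A2. Relabel them $1,\dots,r$ in the direction in which $S(\cdot\mid x)$ increases. We show that they contribute at most $p^{-3}(2\Theta+6\Gamma)$. This is trivial if $r\le3$.

Put $h_b(t)=\sup_{x\in I_b}S(t\mid x)$ and $\omega_b=h_b-h_{b-1}$. For $b\ge2$ and $x\in I_b$,
$$p\le H_{b-1}(\tau)\le h_{b-1}(t)\le S(t\mid x)\le h_b(t).$$
Lemma 4.1 therefore applies with $e_b(t)=p^{-3}\int_{s<t}\omega_b\,dF_b^0$.

Use its lower bound in stratum $b+1$ and its upper bound in stratum $b-1$. This gives the system of Volterra inequalities
$$\omega_b\le S_{b+1}-S_{b-1}+e_{b+1}+e_{b-1},\qquad3\le b\le r-1.\tag{4.6}$$
By Fubini's theorem and (4.5),
$$\int e_{b\pm1}\,g\,dF_b^0\le\frac14\int\omega_{b\pm1}\,g\,dF^0_{b\pm1}.$$

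Let $\Sigma=\sum_{b=2}^r\int\omega_b\,g\,dF_b^0$. Integrate (4.6) against $g\,dF_b^0$ and sum over $b$. The two omitted terms of $\Sigma$ are each at most $\Gamma$, so
$$\Sigma\le2\Gamma+\Theta+\Sigma/2.$$
Thus $\Sigma\le2\Theta+4\Gamma$. Since $h_{b-1}\le\bar S_b\le h_b$ and $\sum_b\omega_b\le1$,
$$\sum_{b=1}^r|S_b(y)-\bar S_b(y)|\le1+\sum_{b=2}^r\{\omega_b(y)+e_b(y)\}\le2+p^{-3}\Sigma,$$
which is the claimed bound.

At most $J-1$ strata lie in no single interval of A2, and each contributes at most one. □

Call the auxiliary sample *good* if, for all $b$,
$$|mq_b-1|\le n^{-1/9},\qquad\|\tilde F_b^0-F_b^0\|+\|\tilde F_b^1-F_b^1\|\le n^{-1/9}.\tag{4.7}$$
This event has probability at least $1-1/n$ for all $n$ beyond an absolute constant. Indeed, the $q_b$ are sums of $k'$ or $k'+1$ uniform spacings. Given the cut points, the other auxiliary observations in $I_b$ are iid from the stratum law, so the Dvoretzky–Kiefer–Wolfowitz inequality applies.

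**Lemma 4.3.** *Assume* A1. *Condition on a good auxiliary sample with $p\ge1/\log n$ and $\Gamma\le\log n$. There is an absolute $c>0$ such that, for $n$ beyond a number depending only on $J$,*
$$P\big\{3Jp^{-3}n^{1/2}m^{-1}|\hat\Theta-\Theta|>u\big\}\le u+n^{-c}.$$

The proof is in Appendix B.

*Proof of Theorem 4.2.* (i) Condition on a good auxiliary sample. We may assume that $p\ge1/\log n$, $\Gamma\le\log n$ and $2u<\alpha$, since otherwise $\Delta=1$.

For large $n$, (4.7) gives $H_b(\tau)\ge p$. Since $g$ is monotone, (4.2) and (4.7) also give
$$\int_{(s,\tau]}g\,dF_b^0\le p^3\{g(s)-1\}/4+2\Gamma n^{-1/9}\le p^3g(s)/4.$$
So Lemma 4.2 applies. With $S^\circ(j,y)=\sum_{b>j}q_bS_b(y)$, it yields
$$\sup_{j,y}|S^\circ(j,y)-S(x_j,y)|\le3Jp^{-3}(\Theta+3\Gamma)/m.\tag{4.8}$$
By Lemma 4.3, the right side is at most the second term of (4.4) plus $un^{-1/2}$, except with probability $u+n^{-c}$.

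Next use Proposition A.1 and the process $G_n$ defined there. By part (iii), outside the exceptional event, $\hat c(\alpha-2u)+n^{-c}$ is at least the nonrandom $(1-\alpha+2u-n^{-c})$-quantile of $\sup|G_n|$. By part (ii), therefore,
$$P\Big\{n^{1/2}\sup_{j,y}|\hat S(x_j,y)-S^\circ(j,y)|>\hat c(\alpha-2u)+2n^{-c}\Big\}\le\alpha-2u+2n^{-c}.$$
Both $\hat S$ and $S$ are monotone in $x$, so passing from the points $x_j$ to all $x$ adds at most $2/m$.

Since $u\ge(\log n)^{-2/3}$, we have $2n^{-c}+2n^{1/2}/m\le u$ for large $n$. The conditional probability of noncoverage is thus at most $\alpha-u+3n^{-c}$. Adding the probability $1/n$ of a bad auxiliary sample leaves a total of at most $\alpha$ for large $n$. Every threshold on $n$ depended only on $\alpha$ and $J$.

(ii) On a good auxiliary sample, $p\ge p_0/3$ for large $n$. With $\gamma=4p^{-3}$, assumption B2 gives
$$g(s)\le1+2\gamma\Gamma n^{-1/9}+\gamma\int_{(s,\tau]}g\,d\mu.$$
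Gronwall's inequality then gives $\Gamma\le(1+2\gamma\Gamma n^{-1/9})e^{\gamma|\mu|}$. Hence $\Gamma$ is bounded.

By (B.1) and B3, the sum $\sum_b|S_{b+1}(t)-S_{b-1}(t)|$ is bounded uniformly in $t$ and $n$. By B2, $\Theta$ is therefore bounded. Relation (B.2), with (4.7) and Remark 2.1, shows that $u\to0$. Lemma 4.3 now shows that the second term of (4.4) is $o_p(n^{-1/2})$. The cases in which $\Delta=1$ have probability tending to zero.

The proof of Theorem 4.1 shows that $\sup|G_n|$ converges in law to $\sup|\mathcal Z|$. The norm of a nonzero tight centered Gaussian element has a continuous, strictly increasing distribution function on $(0,\infty)$. Proposition A.1(iii) therefore gives $\hat c(\alpha-2u)\to c_\alpha$. □

## 5. Lower bounds

We show that the widths must depend on the data, that the term $W$ in (3.1) cannot in general be reduced in order, and that qualitative smoothness is no substitute for monotonicity. The construction uses the fact that a dependent censoring model has an independent counterpart with the same observable law [Tsiatis (1975)]. Part (iii) is a version of the argument of Robins and Ritov (1997).

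In this section $X$ is uniform on $(0,1)$, $\tau=1$, and the target is $S(0,1)=P(Y>1)$.

**Theorem 5.1.** *The following hold for every $n$.*

(i) *For every estimator $\hat\theta$,*
$$\sup P\{|\hat\theta-S(0,1)|\ge1/32\}\ge1/2,$$
*where the supremum is over the laws in $\mathcal M_\uparrow$ that satisfy* B1 *with $p_0=1/4$.*

(ii) *For every $a\in(0,1]$ there is a law $P_0$ in that class with $E_0W^\pm\le Kan$ and the following property. Every interval with coverage $1-\alpha$ over $\mathcal M_\uparrow$ has length at least $a/16$ with $P_0$-probability at least $1-3\alpha$.*

(iii) *There is a law satisfying* A1, B1 *and* B2, *with $X$, $Y$ and $C$ independent, that has the following property. Let an interval have coverage $1-\alpha$ over all laws that satisfy* A1 *and* B1–B3 *and whose conditional distributions are infinitely differentiable in $x$. Then its length is at least $1/16$ with probability at least $1-2\alpha$.*

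*Proof.* For $x>a$, let $Y$ be uniform on $(2,3)$ and let $C=\infty$. Divide $(0,a]$ into $h$ equal cells. Associate the $j$th cell with the time window $((j-1)/h,j/h]$.

Within a cell, $Y$ is a mixture of the uniform laws on the first half of the window, on its second half and on $(2,3)$. Independently, $C$ equals either the midpoint of the window or $\infty$. There are three types of cell.

| Type | $Y$ in first half | $Y$ in second half | $Y\in(2,3)$ | $C$ at midpoint |
|---|---|---|---|---|
| 1 | $1/2$ | $0$ | $1/2$ | $0$ |
| 2 | $0$ | $1/2$ | $1/2$ | $1/2$ |
| 0 | $1/4$ | $3/16$ | $9/16$ | $1/3$ |

The windows move to the right with $x$. So every assignment of types 1 and 2 to the cells gives a law in $\mathcal M_\uparrow$, with $S(0,1)=1-a/2$. The law $P_0$ with type 0 in every cell is also in $\mathcal M_\uparrow$, with $S(0,1)=1-7a/16$. All these laws satisfy B1 with $p_0=1/4$.

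Type 0 gives the same law of $(Z,\delta)$ as the equal mixture of types 1 and 2. In both, failure in the first half, censoring, failure in the second half and survival past the window have probabilities $1/4$, $1/4$, $1/8$ and $3/8$.

Assign types 1 and 2 by independent fair coin tosses. Unless two covariates fall in the same cell, the conditional law of the sample is then the same as under $P_0$. The two sample laws are therefore within $n^2/h$ in total variation, while the targets differ by $a/16$.

Taking $a=1$ and letting $h\to\infty$ proves (i).

For (ii), a valid interval contains both target values with $P_0$-probability at least $1-2\alpha-n^2/h$. Take $h\ge n^2/\alpha$. Only subjects with $X_i\le a$ can be censored, and each $w_i$ has bounded conditional mean given the covariates, by the proof of Theorem 3.2. Hence $E_0W^\pm\le Kan$.

For (iii), take $a=1$ and use the window $(0,1]$ in every cell. Then $P_0$ does not depend on $h$ and has independent components. The alternatives satisfy A1 and B1–B3. They can be made infinitely differentiable by mixing the two lifetime laws, and the two censoring laws, in arbitrarily small neighborhoods of the cell boundaries. This leaves their target unchanged. Now let $h\to\infty$. □

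By Theorem 3.2, the interval (3.1) has length $O_p(n^{-1/2}+a)$ under the law in (ii). Its length is thus of optimal order there whenever $a\ge n^{-1/2}$.

## 6. Further research

1. The interval of Section 3 has explicit constants, but it is pointwise and is not shown to be efficient. The band of Section 4 is efficient, but its constants are too large for routine use. A procedure with both advantages would be valuable.

2. Lemma 3.1 does not use the order of the covariates. Lemmas 3.2 and 4.2 do. We do not know for which dimensions an analogue of Theorem 4.2 holds under coordinatewise monotonicity.

3. Coverage does not require B1, but all our statements about width do. The best attainable width near the end of follow-up remains to be determined.

## APPENDIX A

**Linearization and Gaussian approximation.** Condition on the auxiliary sample. Let $N_b$ be the number of main observations in $I_b$, and let $R_b(t)$ be the number of them with $Z_i\ge t$.

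Given the stratum labels,
$$M_b(t)=N_b\hat F_b^1(t)-\int_{s\le t}R_b\,d\Lambda_b$$
defines independent martingales, with predictable variations $\int R_b\,d\Lambda_b$. The product-limit identity [Gill (1980)] states that, on $\{R_b(\tau)>0\}$, the error $\hat S_b(y)-S_b(y)$ equals
$$U_b(y)=-S_b(y)\int_{t\le y}\frac{\hat S_b(t-)}{S_b(t)}\,\frac{I(R_b(t)>0)}{R_b(t)}\,dM_b(t).\tag{A.1}$$
Put
$$G_n(j,y)=n^{-1/2}\sum_i\big[I(X_i>x_j)\{S_{b(i)}(y)+\xi_{b(i)}(Z_i,\delta_i,y)\}-S^\circ(j,y)\big].$$
Its summands are iid and centered. Below, $L_n$ denotes any factor bounded by an absolute power of $\log n$.

**Proposition A.1.** *Assume* A1, (4.7) *and $\min_bH_b(\tau)\ge1/\log n$. There are absolute constants $c>0$ and $n_1$ such that, for $n\ge n_1$, the following hold outside an event of probability $n^{-c}$.*

(i) *$N_b\ge0.99\,n/m$ and $\hat H_b(\tau)>0$ for all $b$.*

(ii) $\sup_{j,\,y\le\tau}\big|n^{1/2}\{\hat S(x_j,y)-S^\circ(j,y)\}-G_n(j,y)\big|\le n^{-c}$.

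(iii) *The Lévy distance between the conditional law of $\sup|G^*|$ and the law of $\sup|G_n|$ is at most $n^{-c}$.*

*Proof.* Since $n/m\sim n^{1/3}$, binomial tail bounds give (i). The Dvoretzky–Kiefer–Wolfowitz inequality and Remark 2.1 show that, except with probability $1/n$, the three functions
$$\hat S_b-S_b,\qquad\hat\xi_b-\xi_b,\qquad\varepsilon_b(t)=\frac{N_b\hat S_b(t-)}{S_b(t)R_b(t)}-\frac1{H_b(t-)}\tag{A.2}$$
are uniformly bounded by $n^{-1/7}$ for all $b$.

Choose a grid from $-\infty$ to $\tau$ such that the continuous function $\sum_bF_b^1$ increases by at most $n^{-3}$ in each cell. This can be done with $N\le n^5$ grid pairs $(j,y)$. Except with probability $1/n$, no cell contains two uncensored observations.

On that event, every value of $\hat S(x_j,\cdot)$ or of $G^*(j,\cdot)$ is attained at an adjacent grid point. Within a cell, $G_n$ and $n^{1/2}S^\circ$ vary by at most $L_nn^{-1/2}$. It is therefore enough to work on the grid.

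The sum of $\xi_b(Z_i,\delta_i,y)$ over stratum $b$ equals $-S_b(y)\int_{t\le y}dM_b(t)/H_b(t-)$. By (A.1), the difference in (ii) is
$$-n^{-1/2}\sum_{b>j}S_b(y)\int_{t\le y}\varepsilon_b\,dM_b.$$
Truncate the predictable integrands at $\pm n^{-1/7}$. For fixed $(j,y)$, the expression is then the terminal value of a martingale with jumps at most $a=n^{-1/2-1/7}$ and predictable variation at most $v=L_nn^{-2/7}$.

Such a martingale exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2v+2az)\}$ [van de Geer (1995)]. Taking $z=n^{-1/8}$ and summing over the grid proves (ii).

For (iii) we use the smooth maximum of Chernozhukov, Chetverikov and Kato (2013). Let $\epsilon=n^{-1/20}$ and $\beta=2\log(2N)/\epsilon$. Compose a smooth step function with
$$z\mapsto\beta^{-1}\log\sum_l(e^{\beta z_l}+e^{-\beta z_l}).$$
For each $t$, this gives a function $f$ on $\mathbb R^N$ with
$$I(\max|z_l|\le t)\le f(z)\le I(\max|z_l|\le t+\epsilon).$$
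The absolute values of its partial derivatives of order $r$ sum to at most $L_n\epsilon^{-r}$, for $r=2,3$.

The summands of $G_n$ are bounded by $L_nn^{-1/2}$. Replace them one at a time by Gaussian vectors with the same covariance. This changes $Ef$ by at most $L_n\epsilon^{-3}n^{-1/2}$.

By (A.2) and Hoeffding's inequality, except with probability $1/n$, the conditional covariance of $G^*$ differs entrywise from that of $G_n$ by at most $L_nn^{-1/7}$. Gaussian interpolation then changes $Ef$ by at most $L_n\epsilon^{-2}n^{-1/7}$.

Both errors are bounded by a negative power of $n$, uniformly in $t$. This proves (iii). □

## APPENDIX B

**Proofs.**

*Proof of Theorem 3.2.* Condition on the covariates. Using extra randomization, call a subject with $Z_i>y$ an *anchor* with probability $p_0/\{2P(Z_i>y\mid X_i)\}$. The anchor indicators are then iid with mean $p_0/2$.

A *run* is a maximal string of subjects that are not anchors. Let $\ell(i)$ be the length of the run containing $i$, and let $\ell^*$ be the greatest run length. Then
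$$P\{\ell(i)\ge j\}\le j(1-p_0/2)^j,\qquad E\ell^{*2}=O(\log^2n).$$
Mass never passes an anchor. So $w_i\le\ell(i)$ for a subject in a run, and an anchor receives mass from one adjacent run only. Hence $Ew_i^2=O(1)$ and $EV^\pm=O(n)$.

By B1, $L\le\log(1/p_0)$ and $\hat L=O_p(1)$. By (3.3), $A^\pm=O_p(n^{1/2})$.

Next,
$$|Q_i(t)-Q_j(t)|\le|\Lambda_i(t)-\Lambda_j(t)|+|\Lambda_i(y)-\Lambda_j(y)|.$$
At most $\ell^*$ units of mass move across any pair of adjacent indices, and at most $\ell^*$ units find no receiver. Together with (3.2), this gives
$$|B^\pm|\le LW^\pm+(L+1)\ell^*.$$
Since $T^+-T^-=A^+-A^-+B^+-B^-$, the first assertion follows.

Now assume B2, and condition also on the anchors. The other subjects are independent, and their censored times have subdistributions at most $2\mu$. Replace each censored time by
$$\mu(-\infty,Z_i)+\zeta_i\,\mu\{Z_i\},$$
with independent uniform $\zeta_i$. The new times have subdensity at most $2$ on $[0,|\mu|]$, and strictly increasing sequences become nondecreasing.

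Along a sequence admissible for $W$, the runs containing the senders are in nondecreasing order. Let $\lambda_j$ be the greatest length of a sequence of censored subjects, all in runs of length at least $j$, that is nondecreasing both in run and in new time. Since $w_i\le\ell(i)$,
$$W\le\sum_{j\le\ell^*}\lambda_j.$$

Let $n_j$ be the number of subjects in those runs, and put $h=\lceil n_j^{1/2}\rceil$. Group consecutive runs into at most $h$ columns, each with at most $h+\ell^*$ subjects. Divide $[0,|\mu|]$ into $h$ equal rows.

Each sequence lies in one of at most $4^h$ monotone paths, and each path has at most $2h$ cells. The number of points in a fixed path is a sum of independent indicators, with mean at most $4|\mu|(h+\ell^*)$. Bounding the exponential of the maximum by the sum of the exponentials, we get
$$E(\lambda_j\mid\text{covariates, anchors})\le h\log4+4(e-1)|\mu|(h+\ell^*).$$
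Finally, $En_j\le nj(1-p_0/2)^j$. Summing over $j$ gives $EW=O(n^{1/2}+\log^2n)$. □

*Proof of Theorem 4.1.* The construction uses only the order of the covariates, so we may take $X$ uniform. Condition on a good auxiliary sample.

Let $\omega_b(t)$ now denote the oscillation of $S(t\mid\cdot)$ on $I_b$. By B3, $\sum_b\omega_b(t)\le K$. Lemma 4.1 with $p=p_0$, together with B2, gives
$$\sum_b|S_b(y)-\bar S_b(y)|\le K+p_0^{-3}\int\sum_b\omega_b\,d\mu=O(1).\tag{B.1}$$
Thus $S^\circ(j,y)-S(x_j,y)=O(1/m)$ uniformly.

Let $\mathbf F_x=(F^0(\cdot\mid x),F^1(\cdot\mid x))$, and let $\mathbf F_b$ be its average over $I_b$. The first component has a density with respect to $\mu$, and the second is continuous. So $x\mapsto\mathbf F_x$ takes values in a space that is separable for the supremum norm. It can therefore be approximated in mean square by continuous functions of $x$. Since the strata have lengths $(1+o(1))/m$,
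$$\sum_b\int_{I_b}\|\mathbf F_b-\mathbf F_x\|^2dx\to0,\qquad m^{-1}\sum_b\|\mathbf F_{b+1}-\mathbf F_{b-1}\|^2\to0.\tag{B.2}$$

Consider the functions $\psi(\cdot\,;x,y)$ and their stratified versions in $G_n$. Each is a sum of three products of bounded functions, and each factor is monotone in the index $x$ or in the index $y$. These classes have polynomial uniform covering numbers, with constants independent of $n$. In particular, the class (2.2) is Donsker.

At the cut points $x_j$, the differences between the two versions have an envelope whose $L^2$ norm $\epsilon_n$ tends to zero, by (B.2) and Remark 2.1. Adding $\epsilon_n$ to this envelope makes the uniform entropy integral $O\{1+|\log\epsilon_n|^{1/2}\}$. The expected supremum of an empirical process is at most a constant times that integral times the $L^2$ norm of the envelope [van der Vaart and Wellner (1996), Theorem 2.14.1]. Hence
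$$\sup_{j,y}\Big|G_n(j,y)-n^{-1/2}\sum_i\{\psi(D_i;x_j,y)-S(x_j,y)\}\Big|\to0$$
in probability.

Proposition A.1(ii) now gives the representation at the cut points. Monotonicity in $x$, the bound $\max q_b=o(n^{-1/2})$ and asymptotic equicontinuity extend it to all $x$. □

*Proof of Lemma 4.3.* Condition also on the stratum labels, and suppose that $N_*=\min N_b\ge0.99\,n/m$. Define $d_b$ as $\tilde d_b$ without tildes. By (4.7) and Remark 2.1, $|d_b-\tilde d_b|\le L_nn^{-1/9}$.

The binomial bound $E\{I(R_b(t)>0)/R_b(t)\}\le2/\{N_bH_b(t-)\}$ gives
$$E\int\frac{I(R_b>0)}{R_b}\,d\Lambda_b\le\frac2{N_bp}.\tag{B.3}$$
In particular, $EU_b(y)^2\le2/(N_bp)$.

On the event of Proposition A.1(i), the $b$th summand of (4.3) differs from its population value by
$$\int(U_{b+1}-U_{b-1})g\,dF_b^0+\int(S_{b+1}-S_{b-1})g\,d(\hat F_b^0-F_b^0)+\int(U_{b+1}-U_{b-1})g\,d(\hat F_b^0-F_b^0).$$
We treat the three terms in turn.

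Sum the first term over a range of $b$ and rearrange by parts. There are at most four boundary terms, each bounded by $\Gamma$. The rest is a sum, over consecutive $b$, of the independent centered variables
$$\int U_b\,g\,d(F^0_{b-1}-F^0_{b+1}).$$
By (A.1) and Fubini's theorem, each of these is an integral against $I(R_b>0)\,dM_b/R_b$. Because $S_bg$ is nonincreasing, the integrand is bounded by
$$S_b(t)^{-1}\left|\int_{[t,\tau]}S_b\,g\,d(F^0_{b-1}-F^0_{b+1})\right|\le2\Gamma d_b.$$
By (B.3), the variance is at most $8\Gamma^2d_b^2/(N_*p)$.

The second terms are independent and centered, with variances at most $\Gamma^2d_b^2/N_*$.

The third terms are centered, with variances at most $4\Gamma^2/(N_*^2p)$, as is seen by conditioning on strata $b\pm1$. They are independent within each residue class of $b$ modulo 3. Since $m/N_*^2$ is bounded, their variances sum to at most $L_n$.

For independent centered variables, Doob's inequality bounds the $L^2$ norm of the largest absolute sum over a range by four times the standard deviation of the full sum. Hence, on the event above, $|\hat\Theta-\Theta|$ is dominated by a variable whose $L^2$ norm is at most
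$$4(8^{1/2}+1)\Gamma\Big(\frac{\sum d_b^2}{N_*p}\Big)^{1/2}+L_n\le\frac m{n^{1/2}}\left\{16\Gamma p^{-1/2}\Big(m^{-1}\sum\tilde d_b^{\,2}\Big)^{1/2}+L_nn^{-1/9}\right\}.$$
After multiplication by $3Jp^{-3}n^{1/2}/m$, this is at most $u^{3/2}$ for large $n$. Chebyshev's inequality gives the probability $u$, and Proposition A.1(i) accounts for the term $n^{-c}$. □
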